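# Say It Before You Leave: Rate-Reward Trade-off in Arbitrary Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a Markov decision process (MDP) can send a message to anyone who observes the states. Wu, Chen and Gündüz expressed the largest rate compatible with a given average reward as a convex program, assuming that the MDP is unichain. We remove this assumption. For every finite MDP with known dynamics, and every error probability below one, we determine the rate-reward pairs achievable as the blocklength grows. At vanishing error, the trade-off solves a Bellman equation with one real argument, the rate still owed to the receiver. If the code is instead reused forever, the equation reduces to an optimal stopping problem. Both results give the convex program when there is one maximal end component. We also prove that evaluating the single-block trade-off to an accuracy given in binary is PSPACE-hard, and PSPACE-complete when the MDP is acyclic apart from its end components.

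## 1 Introduction

An agent without a dedicated link can still communicate through its behavior. Its actions influence the states of the environment, and an observer of those states can decode a message. Informative actions are seldom the most rewarding ones, so rate must be traded against reward.

Wu, Chen and Gündüz (2025) formalized this problem as the *action-state channel*, whose input is the action of an MDP and whose output is the next state. Their main result (Theorems 1 and 2) gives the capacity under a reward constraint as a convex program over occupation measures. It assumes a unichain MDP, in which every deterministic stationary policy has one recurrent class.

This assumption excludes decisions with permanent consequences, such as releasing a payload or passing through a one-way door. An agent facing such a decision must choose how much to say first. It may not know which channel it will have afterwards, and a surplus of information on one branch cannot repair a shortage on another. The convex program can then be far from the true capacity.

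**Contributions.** For finite MDPs with known dynamics and fully observed states:

1. We characterize the asymptotically achievable triples of rate, reward and error probability, with no assumption on the chain structure (Theorem 1).
2. We express the capacity-reward trade-off through a Bellman equation whose iteration converges geometrically (Theorem 2). We also solve the version in which one code is reused forever (Theorem 3). Both theorems contain the unichain result.
3. We prove that computing the single-block trade-off to an accuracy given in binary is PSPACE-hard, even with three actions (Theorem 4).

## 2 Related Work

Sokota et al. (2022) studied communication through an MDP when the receiver also sees the actions. Wu et al. (2025) let it see only the states. Chen and Gündüz (2026) embed messages while preserving a reference policy, which they assume induces an irreducible chain.

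The action-state channel is a finite-state channel with feedback. Single-letter capacity formulas without rewards were obtained under irreducibility or ergodicity conditions by Chen and Berger (2005) and Tatikonda and Mitter (2009); see also Como et al. (2009). Shemuel et al. (2022) require only that every output be reachable from every other. For general finite-state channels, Permuter et al. (2009) give multi-letter bounds. We know of no earlier capacity-reward formula that allows several end components. Our coding proofs use threshold decoding (Shannon, 1957), the converse inequality of Verdú and Han (1994), and concentration of empirical occupation measures as in Como et al. (2009).

The end-component decomposition is standard (de Alfaro, 1997). Ross and Varadarajan (1991) and Brázdil et al. (2014) use such decompositions for long-run objectives, where only the final component matters. Theorem 3 follows their pattern. In Theorems 1 and 2, every component visited can occupy a positive fraction of the block.

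Our reduction replaces universal quantifiers by coin tosses (Papadimitriou, 1985) and stores an assignment in the digits of a budget, as in the hardness results of Haase and Kiefer (2015). Here the amounts spent are freely chosen real numbers, so the digits have to be enforced. We do so with a dyadic approximation of the parabola, in the spirit of Yarotsky (2017) and Hrubeš and Yehudayoff (2021).

*Notations:* Logarithms have base 2, and $S^n=(S_1,\dots,S_n)$. A maximum or supremum over the empty set is $-\infty$, and $0\cdot(-\infty)=0$.

## 3 Preliminaries and System Model

**Markov decision process.** Let $(\mathcal S,\mathcal X,T,r,\alpha)$ be an MDP with finite state and action sets, kernel $T$, rewards in $[r_{\min},r_{\max}]$ and initial distribution $\alpha$. Let $\mathcal W$ be the set of probability vectors $w$ on $\mathcal S\times\mathcal X$ satisfying

$$\sum_x w(s',x)=\sum_{s,x}w(s,x)T(s'|s,x)\qquad\text{for all }s'. \tag{1}$$

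For any nonnegative $w$, put $r(w)=\sum_{s,x} w(s,x)r(s,x)$ and

$$I(w)=\sum_{s,x,s'}w(s,x)T(s'|s,x)\log\frac{T(s'|s,x)\sum_{x'}w(s,x')}{\sum_{x'}w(s,x')T(s'|s,x')}.$$

This function is continuous, concave and positively homogeneous. On $\mathcal W$ it lies in $[0,\bar R]$, where $\bar R=\log|\mathcal S|$. The program of Wu et al. (2025) is

$$C_{\rm conv}(V)=\max\{I(w):w\in\mathcal W,\ r(w)\ge V\}.$$

**Codes.** A code of length $n$ has a message $m$, uniform on $M$ values and independent of $S_1$. The encoder chooses $X_i$ from $(m,S^i)$, and the decoder computes $\hat m$ from $S^{n+1}$. The error probability is $P_e=\Pr(\hat m\ne m)$, and the reward is $G=\frac1n\mathbb E\sum_{i=1}^n r(S_i,X_i)$.

For $R\ge0$ and $0\le\epsilon<1$, the triple $(R,V,\epsilon)$ is *achievable* if there are codes of lengths $n=1,2,\dots$ with

$$\liminf \tfrac1n\log M\ge R,\qquad \liminf G\ge V,\qquad \limsup P_e\le\epsilon .$$

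The capacity $C(V)$ is the supremum of the $R$ for which $(R,V,0)$ is achievable.

Wu et al. also consider using one code in consecutive blocks, with fresh messages and no reset of the state. We define $C_{\rm rep}(V)$ in the same way for this model, with $G$ and $P_e$ replaced by their long-run averages over blocks.

**End components.** An *end component* is a nonempty set of state-action pairs whose transitions stay among its states and connect those states strongly. The maximal ones have disjoint state sets, and we call them *components*. Their pairs are *internal*. Every other pair is an *exit*.

A *node* is either a component or a single state outside all components, which we call a *transient* node. There are $N$ nodes, and $[s]$ denotes the node containing $s$. Let $\mathcal A_v$ be the set of exits from states of node $v$. For $a=(s,x)$, put $P(v'|a)=\sum_{s'\in v'}T(s'|s,x)$. The MDP is *acyclic* if the directed graph that the exits define on the nodes has no cycles or self-loops.

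For a component $v$, let $\mathcal W_v$ consist of the $w\in\mathcal W$ supported on its pairs, and put

$$g_v(R)=\max\{r(w):w\in\mathcal W_v,\ I(w)\ge R\}.$$

For a transient node, put $\mathcal W_v=\{0\}$ and $g_v\equiv-\infty$. We use the following standard fact.

**Lemma 1.** *There are numbers $H_v\ge1$ such that $H_v\ge1+\sum_{v'}P(v'|a)H_{v'}$ for all $a\in\mathcal A_v$. Hence, however exits are chosen, their expected number is at most $H-1$, where $H=\max_vH_v$.*

**Schedules.** A *schedule* is a random finite sequence $(v_k,t_k,w_k,a_k)_{k=1}^K$ with the following properties.

- The node $v_1$ is distributed as $[S_1]$.
- The durations satisfy $t_k\ge0$ and $\sum_k t_k=1$, with $t_k=0$ at transient nodes. Also $w_k\in\mathcal W_{v_k}$.
- For $k<K$, $a_k\in\mathcal A_{v_k}$. The last node is a component, and $a_K=\text{stop}$.
- Given the first $k$ entries, with $a_k$ an exit, $v_{k+1}$ has law $P(\cdot|a_k)$.

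Its information and reward are the random variables

$$\mathbf I=\sum_kt_kI(w_k),\qquad \mathbf G=\sum_kt_k\,r(w_k).$$

A schedule is *direct* if $t_K=1$ almost surely.

## 4 The Capacity-Reward Trade-off

All results in this section are proved in Appendix A. The first removes the code and the blocklength from the problem.

**Theorem 1.** *For every finite MDP, $(R,V,\epsilon)$ is achievable if and only if some schedule satisfies*

$$\Pr(\mathbf I<R)\le\epsilon\qquad\text{and}\qquad \mathbb E\,\mathbf G\ge V. \tag{2}$$

At $\epsilon=0$, reward is averaged over the branches of the schedule, while every branch must deliver the whole message. The relevant state variable is therefore the remaining information divided by the remaining time.

For functions $f_v:[0,\bar R]\to[-\infty,r_{\max}]$, define

$$(\mathcal Bf)_v(R)=\max\Big\{g_v(R),\ \sup\Big[t\,r(w)+(1-t)\sum_{v'}P(v'|a)f_{v'}(R')\Big]\Big\}. \tag{3}$$

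The supremum is over $a\in\mathcal A_v$, $w\in\mathcal W_v$, $t\in[0,1)$ and $R'\in[0,\bar R]$ such that

$$tI(w)+(1-t)R'\ge R,$$

with $t=0$ if $v$ is transient.

**Theorem 2.** *For every finite MDP, the iterates $f^0\equiv r_{\max}$, $f^{k+1}=\mathcal Bf^k$ decrease to the greatest solution $f$ of $f=\mathcal Bf$, and*

$$C(V)=\max\Big\{R\in[0,\bar R]:\ \sum_s\alpha(s)f_{[s]}(R)\ge V\Big\}.$$

*For $k\ge N$, the functions $f^k$ and $f$ are finite at the same points, and there*

$$0\le f^k-f\le(r_{\max}-r_{\min})\,H\,(1-1/H)^{k-N}.$$

When the code is reused forever, almost every block lies in the final component. The option of speaking before leaving then disappears.

**Theorem 3.** *Theorem 2 also holds with $C$ replaced by $C_{\rm rep}$ and $\mathcal B$ replaced by*

$$(\mathcal B_0f)_v(R)=\max\Big\{g_v(R),\ \max_{a\in\mathcal A_v}\sum_{v'}P(v'|a)f_{v'}(R)\Big\}.$$

For each $R$, this is a finite optimal stopping problem whose payoffs are values of convex programs.

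**Corollary 1.** *Every finite MDP satisfies $C_{\rm rep}\le C\le C_{\rm conv}$. All three coincide if there is only one component, and in particular if the MDP is unichain.*

Section 6 shows that both inequalities can be strict. One might still hope to replace (3) by a small convex program. The next result rules out any formula that can be evaluated to a prescribed number of bits in polynomial time, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 4.** *Given an MDP with rational data and rationals $R$, $V$ and $\delta>0$ in binary, consider the problem of distinguishing*

$$C(V)\ge R\qquad\text{from}\qquad C(V-\delta)<R-\delta .$$

*This problem is PSPACE-hard, even for acyclic MDPs with three actions and $R=1/2$. For acyclic MDPs it is PSPACE-complete.*

## 5 A Coding Scheme That Follows a Schedule

Fix a schedule, an accuracy $\eta\in(0,1)$ and an integer $L\ge H/\eta$. The scheme has four parts.

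**1) Policies.** In each component, choose finitely many measures in $\mathcal W_v$ that are positive on all its pairs. Choose them so that every $w\in\mathcal W_v$ has a representative $w'$ with $|I(w')-I(w)|\le\eta$ and $|r(w')-r(w)|\le\eta$. Positive measures are dense, because we can mix any $w$ with the stationary measure of the uniform internal policy. The policy $\pi(x|s)\propto w'(s,x)$ is irreducible on the component and has stationary measure $w'$.

**2) Controller.** On reaching $v_k$, the controller draws $(t_k,w_k,a_k)$ from its conditional law under the schedule. It follows the policy of $w_k'$ for $\lfloor(1-\eta)t_kn\rfloor$ steps.

If $a_k=(s,x)$, it then travels to $s$ and plays $x$. To travel, it uses in each state a fixed internal action that shortens the graph distance to $s$ with positive probability. If $a_k=\text{stop}$, it follows a fixed deterministic internal policy from then on. Only the first $n$ steps are used.

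**3) Encoder.** Each message receives independent uniform seeds $\xi_0,\dots,\xi_n$. The seed $\xi_0$ drives the draws from the schedule. At step $i$, the seed $\xi_i$ selects the action by inverting the distribution function of the current policy $\pi_i(\cdot|S_i)$.

**4) Decoder.** Extend the finitely many policies above, including the deterministic ones that play exits, to all states. A *plan* is a sequence $(\pi_1,\dots,\pi_n)$ of these policies with at most $3L$ constant pieces. The number of plans is polynomial in $n$.

A message's seeds, a plan and the observed states determine actions $X_i$ and a score

$$\imath=\sum_{i=1}^n\log\frac{T(S_{i+1}|S_i,X_i)}{\sum_x\pi_i(x|S_i)T(S_{i+1}|S_i,x)},$$

taken to be $-\infty$ if a numerator vanishes. A message *passes* if some plan gives it a score of at least $\log M+\sqrt n$. The decoder returns a message that passes, if there is one.

## 6 Examples

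A *loop* is a component with two states and two internal actions, where action $x$ leads to state $x$. It can carry one bit per step.

**Example 1: A one-way door.** The agent starts in a loop with reward 0. Its exit leads with equal probabilities to an absorbing state and to a closed loop, both with reward 1. For $0<V<1$,

$$C_{\rm rep}(V)=0,\qquad C(V)=1-V,\qquad C_{\rm conv}(V)=1.$$

Indeed, the absorbing state forces $R'=0$ in (3), so the whole message must be sent before leaving.

If an error probability $\epsilon<1/2$ is allowed, the agent can leave unfinished with probability at most $2\epsilon$, and then does best to leave at once. Theorem 1 gives the maximal rate $\min\{1,(1-V)/(1-2\epsilon)\}$.

**Example 2: An initial commitment.** The first action selects one of several closed components, with capacities $R_j$ and constant rewards $V_j$. Then $C(V)=\max\{R_j:V_j\ge V\}$ is a step function. Thus the concavity proved by Wu et al. (2025, Lemma 1) for unichain MDPs fails in general.

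## 7 Conclusion

We determined the asymptotic rate-reward trade-off of every finite MDP. The convex program describes communication inside a component, and a Bellman equation allocates time and information among components. For a single block, this allocation is PSPACE-hard to compute to high precision.

Our reduction uses an exponentially small gap, and the constant $H$ in Theorem 2 can be exponentially large. We have not settled the complexity of coarse approximation, or whether the problem remains in PSPACE for MDPs that are not acyclic.

## References

- T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *Log. Methods Comput. Sci.*, 2014.
- G. Chen, D. Gündüz. Embedding information in policy randomness: Distribution-preserving implicit communication in MDPs. arXiv:2610.15976, 2026.
- J. Chen, T. Berger. The capacity of finite-state Markov channels with feedback. *IEEE Trans. Inf. Theory*, 2005.
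- G. Como, S. Yüksel, S. Tatikonda. The error exponent of variable-length codes over Markov channels with feedback. *IEEE Trans. Inf. Theory*, 2009.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
- P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.
- C. Papadimitriou. Games against nature. *J. Comput. Syst. Sci.*, 1985.
- H. Permuter, T. Weissman, A. Goldsmith. Finite state channels with time-invariant deterministic feedback. *IEEE Trans. Inf. Theory*, 2009.
- C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.
- E. Shemuel, O. Sabag, H. Permuter. The feedback capacity of noisy output is the state (NOST) channels. *IEEE Trans. Inf. Theory*, 2022.
- S. Sokota et al. Communicating via Markov decision processes. *ICML*, 2022.
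- L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
- S. Tatikonda, S. Mitter. The capacity of channels with feedback. *IEEE Trans. Inf. Theory*, 2009.
- S. Verdú, T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.
- H. Wu, G. Chen, D. Gündüz. Actions speak louder than words: Rate-reward trade-off in Markov decision processes. *ICLR*, 2025. arXiv:2502.03335.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Every nonempty set $B$ of nodes contains a node all of whose exits can leave $B$. Otherwise, choose at each node of $B$ an exit that stays in $B$, and take a closed communicating class of the resulting chain. Its chosen exits and the internal pairs of its nodes form an end component containing an exit, which is impossible.

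Applying this to the nodes not yet numbered, we can number the nodes $1,\dots,N$ so that every exit can reach a smaller number. Let $p$ be the least positive entry of $T$, and put $H_v=\sum_{j=1}^vp^{\,j-N-1}$. For $a\in\mathcal A_v$,

$$1+\sum_{v'}P(v'|a)H_{v'}\le1+pH_{v-1}+(1-p)H_N=H_v .$$

Thus the number of exits taken so far, plus the value $H_v$ of the current node, is a supermartingale. Since $H_v\ge1$, the bound follows. ∎

### A.2 Proof of Theorem 1

We first show that condition (2) is closed.

**Lemma 2.** *Suppose that for every $\eta>0$ some schedule has $\Pr(\mathbf I<R-\eta)\le\epsilon+\eta$ and $\mathbb E\mathbf G\ge V-\eta$. Then some schedule satisfies (2). The same holds within the class of direct schedules.*

*Proof.* The admissible sequences of each length form a compact space. The functions $\mathbf I$ and $\mathbf G$ are bounded and continuous on the disjoint union of these spaces. Lemma 1 gives $\Pr(K>L)\le H/L$, so the laws of schedules are tight. Take a weak limit along a sequence $\eta\to0$.

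The transition requirement says that

$$\mathbb E\big[\varphi\,\mathbb 1\{K>k\}\big(\mathbb 1\{v_{k+1}=v'\}-P(v'|a_k)\big)\big]=0$$

for all $k$, $v'$ and continuous functions $\varphi$ of the first $k$ entries. This passes to the limit. So do the initial law, the reward bound and the closed condition $t_K=1$. For $\gamma>0$, the set $\{\mathbf I<R-\gamma\}$ is open, so the limit law gives it probability at most $\epsilon$. Let $\gamma\to0$. ∎

Next we extract a schedule from an arbitrary code.

**Lemma 3.** *Let $\eta>0$. For all sufficiently large $n$, uniformly in $\alpha$, every code of length $n$ yields a schedule with*

$$\Pr\big(\mathbf I<\tfrac1n\log M-\eta\big)\le P_e+\eta,\qquad \mathbb E\mathbf G\ge G-\eta .$$

*If the code almost surely takes no exit, this schedule has $K=1$.*

*Proof.* **The schedule.** Let $a_1,\dots,a_{J-1}$ be the exits taken by the code. They split the other steps into $J$ possibly empty intervals, spent in nodes $v_1,\dots,v_J$. Let $nt_k$ be the length of interval $k$. Let $n\hat w_k(s,x)$ and $n\hat\nu_k(s,x,s')$ count the pairs and transitions in it. Choose $w_k\in\mathcal W_{v_k}$ by a fixed rule to minimize $\|\hat w_k-t_kw_k\|_1$.

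If $v_J$ is transient, continue through arbitrary exits with zero durations until a component is reached. Stop in the final component, and add the unused time $(J-1)/n$ to the last duration.

Whenever $a_k$ is an exit, the first $k$ entries are determined before its outcome is drawn. The sequence is therefore a schedule.

**Typical trajectories.** Fix $L$. Call a trajectory *typical* if $J\le L$ and, in every time interval, the count of each $(s,x,s')$ is within $n^{2/3}$ of $T(s'|s,x)$ times the count of $(s,x)$. Azuma's inequality, a union bound and Lemma 1 show that atypical trajectories have probability at most $H/L+o(1)$. Here and below, $o(1)$ is uniform over codes, initial laws and typical trajectories.

On a typical trajectory, $\hat w_k$ satisfies (1) up to $o(1)$, because arrivals at and departures from a state differ by at most one in any interval. It has mass $t_k\le1$ and is supported on internal pairs of $v_k$. Compactness gives $\|\hat w_k-t_kw_k\|_1=o(1)$. Hence

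$$\mathbf I=\sum_{k\le J}I(\hat w_k)+o(1),\qquad \mathbf G=\frac1n\sum_{i=1}^n r(S_i,X_i)+o(1). \tag{4}$$

**The information bound.** Consider the following laws for $(S_2,\dots,S_{n+1})$ given $S_1$. At fewer than $L$ chosen times, the next state is uniform. On each remaining interval, the states follow a transition matrix whose entries have denominators at most $n$. There are polynomially many such laws. Let $Q$ be their uniform mixture, and let $W_m$ be the true law given message $m$ and $S_1$.

Each state sequence is decoded to only one message, so

$$\Pr\big(\hat m=m,\ W_m\le M2^{-\sqrt n}Q\big)\le2^{-\sqrt n}, \tag{5}$$

where $W_m$ and $Q$ are evaluated at the observed sequence.

On a typical trajectory, one term of $Q$ uses the actual exit times and the empirical transition matrix of each interval. Keeping only this term gives

$$\frac1n\log\frac{W_m}{Q}\le\sum_{k\le J}\sum_{s,x,s'}\hat\nu_k(s,x,s')\log\frac{T(s'|s,x)\,\hat\nu_k(s)}{\hat\nu_k(s,s')}+o(1),$$

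where $\hat\nu_k(s)$ and $\hat\nu_k(s,s')$ are marginals. The inner sum is uniformly continuous on vectors of mass at most one supported on possible transitions. At the vector $\hat w_k(s,x)T(s'|s,x)$ it equals $I(\hat w_k)$. By typicality and (4), the right side is $\mathbf I+o(1)$.

Together with (5), this gives $\mathbf I\ge\frac1n\log M-o(1)$ outside an event of probability $P_e+H/L+o(1)$. By (4), also $\mathbb E\mathbf G\ge G-(r_{\max}-r_{\min})H/L-o(1)$. Choose $L$ large, and then $n$ large. ∎

**Converse.** Apply Lemma 3 to codes achieving $(R,V,\epsilon)$, and then apply Lemma 2.

**Achievability.** Apply Section 5 to a schedule satisfying (2). For the analysis, let the controller run beyond time $n$, so that it generates the whole schedule. Constants in $O(\eta)$ depend only on the MDP.

We have $K\le L$ with probability at least $1-\eta$. The first $L$ travel times have bounded means, and $\eta n$ steps are reserved for them. Thus, outside an event of probability $\eta+o(1)$, the schedule finishes by time $n$ and the policies used form a plan.

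Deterministic policies contribute zero to the score of this plan. Under the policy of $w'$, the stationary mean of the score per step is $I(w')$ and that of the reward is $r(w')$. For a finite irreducible chain, such a sum over at most $n$ steps has mean-square deviation $O(n)$ from its stationary mean, from any starting state. Therefore, outside an event of probability $\eta+o(1)$,

$$\imath/n\ge\mathbf I-O(\eta),\qquad \frac1n\sum_{i=1}^nr(S_i,X_i)\ge\mathbf G-O(\eta).$$

Suppose $R>0$. Take $M=\lceil2^{n(R-c\eta)}\rceil$, with $c$ a large constant and $\eta<R/c$. Averaged over the seeds, the true message fails to pass with probability at most $\epsilon+\eta+o(1)$, and the reward is at least $V-O(\eta)$.

The seeds of any other message are independent of the observed states. For a fixed plan, its score therefore satisfies $\mathbb E[2^{\imath}\mid S^{n+1}]\le1$. By Markov's inequality and a union bound, some wrong message passes with probability at most $\mathrm{poly}(n)\,2^{-\sqrt n}$.

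It remains to fix the seeds. Given the seeds, the reward and the probability that the true message fails are averages of $M$ bounded terms, each depending only on one message's seeds. Both concentrate around their means, since $M\to\infty$. The conditional probability that a wrong message passes tends to zero in probability. So one choice of seeds meets all three bounds up to $o(1)$.

If $R=0$, take one message and fix seeds whose reward is at least the mean. In either case, let $\eta\to0$ sufficiently slowly. ∎

### A.3 Proof of Theorem 2

Define $f_v(R)$ as the supremum of $\mathbb E\mathbf G$ over schedules started at $v$ with $\mathbf I\ge R$ almost surely. It is nonincreasing in $R$, and Lemma 2 shows that it is attained when finite. Conditioning on $v_1$ in Theorem 1 gives the formula for $C(V)$. The maximum over $R$ is attained, again by Lemma 2.

**Fixed point.** Condition a feasible schedule on its first entry $(v,t,w,a)$. If $t=1$, then $I(w)\ge R$ and the reward is at most $g_v(R)$. If $t<1$, divide the later durations by $1-t$. From each possible next node, this almost surely gives a schedule with information at least

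$$R'=\max\{0,R-tI(w)\}/(1-t).$$

In particular $R'\le\bar R$. Hence $f\le\mathcal Bf$. Conversely, any admissible choice in (3) can be followed by optimal schedules from the next nodes, so $f\ge\mathcal Bf$.

Since $\mathcal B$ is monotone and $\mathcal Bf^0\le f^0$, the iterates decrease and dominate every fixed point.

**Domains.** Put $c_v=\max_{w\in\mathcal W_v}I(w)$. By induction, $f^k_v$ is finite exactly on $[0,\kappa_v^k]$, where $\kappa^0_v=\bar R$ and

$$\kappa_v^{k+1}=\max\Big\{c_v,\ \max_{a\in\mathcal A_v}\ \min_{v':P(v'|a)>0}\kappa^k_{v'}\Big\}.$$

For fixed $R$, the sets $\{v:\kappa_v^k\ge R\}$ decrease with $k$, and each determines the next. They are thus constant for $k\ge N$.

Each node of the limiting set is a component with $c_v\ge R$, or has an exit that stays in the set. Follow such exits with zero durations. By Lemma 1, a component with $c_v\ge R$ is reached almost surely. Hence $f_v(R)$ is finite on the limiting set. Since $f\le f^k$, the domains agree for $k\ge N$.

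**Convergence.** Suppose $f_v^k-f_v\le\gamma H_v$ on these domains. The same choices in (3) have finite value for both functions, so Lemma 1 gives

$$f^{k+1}_v-f_v\le\gamma(H_v-1)\le\gamma(1-1/H)H_v .$$

At $k=N$ we may take $\gamma=r_{\max}-r_{\min}$. This proves the bound. Thus $f^k\to f$, and $f$ is the greatest fixed point. ∎

### A.4 Proof of Theorem 3

Restricting A.3 to direct schedules proves the claims about $\mathcal B_0$, with $f$ now the value of direct schedules. It remains to show that repeated use achieves exactly the pairs $(R,V)$ for which a direct schedule satisfies (2) with $\epsilon=0$.

**Converse.** For a fixed code, the first states of the blocks form a finite Markov chain. Let $\bar\alpha$ be the Cesàro limit of their laws. The long-run reward and error are those of one block started from $\bar\alpha$.

By Lemma 1, the infinite run has finitely many exits in expectation. So a block started from $\bar\alpha$ almost surely has no exit, and its node has the law of the final node of the infinite run. Lemma 3 turns this block into a schedule with one entry.

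Now list the nodes and exits of the infinite run, with zero durations before the final node. At that node, draw the last entry from the one-entry schedule, conditioned on the node. This is a direct schedule started from $\alpha$, with the same law of $(\mathbf I,\mathbf G)$. Apply Lemma 2.

**Achievability.** At each node with $f_v(R)>-\infty$, fix a maximizing option in $\mathcal B_0$. This rule stops almost surely by Lemma 1. Until it stops, $f_{v_k}(R)$ is a bounded martingale, so the rule attains $f$.

For each initial state of finite value, build the code of A.2 for this rule. The encoder and decoder select the code from the first state of the block.

Whatever the messages, the agent follows one deterministic stationary policy until it enters a stopping component, which it never leaves. Every block therefore starts at a state of finite value, and its error probability is $o(1)$ uniformly over blocks. The final component $v$ has the law prescribed by the rule. Every block started there earns at least $g_v(R)-o(1)$, which gives the required long-run reward. ∎

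### A.5 Proof of Corollary 1

Direct schedules are schedules, so $C_{\rm rep}\le C$. If (2) holds with $\epsilon=0$, then $\bar w=\mathbb E\sum_kt_kw_k$ belongs to $\mathcal W$ and has $r(\bar w)\ge V$. Concavity gives $I(\bar w)\ge R$. Hence $C\le C_{\rm conv}$.

For $w\in\mathcal W$, equation (1) gives

$$\sum_{s,x}w(s,x)\Big(H_{[s]}-\sum_{s'}T(s'|s,x)H_{[s']}\Big)=0 .$$

The bracket is zero at internal pairs and at least one at exits. So $w$ vanishes on exits. If there is just one component $v$, then $\mathcal W=\mathcal W_v$, and a direct schedule attains $C_{\rm conv}$. Finally, two components would give a deterministic policy with two recurrent classes. ∎

### A.6 Proof of Theorem 4

We reduce from deciding the truth of a quantified Boolean formula whose matrix is in conjunctive normal form. This problem is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Step 1: MDPs evaluate circuits.** For $u\in[0,1]$, define

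$$\Phi_v(u)=(1+u)f_v\Big(\frac u{1+u}\Big),\qquad \Psi(u)=-(1+u)\,h^{-1}\Big(\frac u{1+u}\Big),$$

where $f$ is as in Theorem 2 and $h^{-1}:[0,1]\to[0,\frac12]$ inverts the binary entropy. Equation (3) gives four constructions.

(a) A transient state can take the maximum of two functions $\Phi_{v'}$, by a choice of action. It can also take a convex combination, by a random transition.

(b) A closed loop with reward $-x$ has $g_v=-h^{-1}$ on $[0,1]$, and so $\Phi_v=\Psi$.

(c) A loop with constant reward $\rho\le f_{v'}(0)$ and one exit to $v'$ has

$$\Phi_v(u)=\sup_{0\le u'\le u}\big[\rho(u-u')+\Phi_{v'}(u')\big].$$

To see this, put $R=u/(1+u)$. Full rate in the loop is optimal because $f_{v'}$ is nonincreasing. Staying longer than $t=R$ gains nothing because $\rho\le f_{v'}(0)$. For $t\le R$, substitute $u'=u-(1+u)t$ in (3).

(d) If $v'$ in (c) is an absorbing state with reward $\rho'\ge\max\{0,\rho\}$, then $\Phi_v(u)=\rho'+\rho u$.

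All nodes built in this way have $f_v(0)\ge0$. Three actions suffice, with actions duplicated where fewer are needed.

Consider circuits whose inputs are $\Psi$ and rational affine functions. Their gates are maxima, nonnegative rational linear combinations, and the running maximum $\phi\mapsto\max_{u'\le u}\phi(u')$. Say that $v$ *realizes* $\phi$ at scale $\theta\in(0,1]$ if $\Phi_v=1+\theta\phi$.

Construction (d) realizes any affine function at a small enough scale. Averaging (b) with the constant 2 realizes $\Psi$. Averaging with the constant 1 lowers a scale, so (a) realizes maxima and nonnegative combinations. Construction (c) with $\rho=0$ realizes running maxima.

Take all scales to be powers of two. Each gate then adds only polynomially many bits to the scale. Thus, in polynomial time, we can turn a circuit into an acyclic MDP that realizes its output at a known scale.

**Step 2: Circuits approximate distances to grids.** Fix $\gamma\in(0,1]$ and substitute $u=1-\lambda z$, where $0\le z\le1/\lambda$. A running maximum now ranges over $z'\ge z$.

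The function $\Psi$ is concave, and it is smooth near 1 with $\Psi''(1)<0$. Taylor's theorem gives, on $[0,3]$,

$$\frac{2}{\lambda^2\Psi''(1)}\big[\Psi(1-\lambda z)-\Psi(1)+\lambda z\Psi'(1)\big]=z^2+O(\lambda).$$

Take $\lambda$ to be a small constant multiple of $\gamma$, and round the coefficients to rationals. This takes time polynomial in $\log(1/\gamma)$, since $h^{-1}(1/2)$ can be found by bisection. We obtain a convex $q$ with $|q(z)-z^2|\le\gamma$ on $[0,3]$, such that $-q$ is computed by a circuit. Convexity gives $q(z)\ge3z-1$ for $z\ge3$.

For $c\in\{0,1\}$, let $D_{j,c}(z)$ be the distance from $z$ to the grid $2^{-j}(\mathbb Z+c/2)$. Define

$$E_{0,0}=\max\{0,2z-1\},\qquad E_{0,1}=z-\tfrac14,$$

$$E_{j+1,0}=\max\{E_{j,0},E_{j,1}\},\qquad E_{j+1,1}=\tfrac12(E_{j,0}+E_{j,1})+4^{-j-2}.$$

The functions $z^2-D_{j,c}^2$ obey the same recursion, because

$$D_{j,1}=2^{-j-1}-D_{j,0},\qquad D_{j+1,0}=\min_c D_{j,c},\qquad D_{j+1,1}=|D_{j,0}-2^{-j-2}|.$$

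By induction, $E_{j,c}\le z^2-D_{j,c}^2$, with equality on $[0,1]$. Also $E_{j,c}\le2z+1$, so $E_{j,c}-q\le-1$ for $z\ge3$. Therefore

$$E_{j,c}-q\le-D_{j,c}^2+\gamma\ \text{ on }[0,1/\lambda],\qquad E_{j,c}-q\ge-D_{j,c}^2-\gamma\ \text{ on }[0,1]. \tag{6}$$

**Step 3: Encoding the formula.** Let the formula have variables $\beta_1,\dots,\beta_d$, quantified in this order, and $\ell\ge1$ nonempty clauses. Let $U(\beta)$ count the violated clauses. Put $\sigma=2^{-d}/16$.

Suppose a player chooses the existential variables and fair coins choose the universal ones. The optimal value of $-\mathbb EU$ is zero if the formula is true, and at most $-2^{-d}=-16\sigma$ otherwise.

Let $b$ be the least power of two with $b\ge4\ell/\sigma$. Define

$$\Delta_k=b^{1-k},\qquad z_k^*=\sum_{i\le k}\beta_i\Delta_i/2,\qquad e_{k,c}(z)=-\frac4{\Delta_k^2}\operatorname{dist}\big(z,\Delta_k(\mathbb Z+c/2)\big)^2 .$$

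We have $z_{k-1}^*\in\Delta_k\mathbb Z$ and $0\le z_d^*-z_k^*\le\Delta_k/b$. Hence $e_{k,c}(z_d^*)$ is within $4/b$ of $-\mathbb 1\{\beta_k\ne c\}$.

For each clause, take the maximum of $e_{k,c}$ over its literals "$\beta_k=c$". Let $\chi$ be the sum of these maxima. Then $\chi\le0$ and $|\chi(z_d^*)+U(\beta)|\le\sigma$. Moreover, $\chi$ is Lipschitz with constant $\Lambda=4\ell/\Delta_d$.

Put $\zeta=\sigma/(2\Lambda)<\Delta_d/4$ and $\Lambda'=(\Lambda+\ell)/\zeta^2$. Working backwards from $k=d$, define

$$\phi_d(z)=\chi(z)-\Lambda z,\qquad \psi_k(z)=\frac{\Lambda\Delta_k}2+\max_{z'\ge z}\big[\phi_k(z')+\Lambda'e_{k,1}(z')\big].$$

Set $\phi_{k-1}=\max\{\phi_k,\psi_k\}$ if $\beta_k$ is existential, and $\phi_{k-1}=\frac12(\phi_k+\psi_k)$ otherwise.

Then $\phi_0(z_0)$ is the value of the following extension of the game. If $\beta_k=0$, then $z_k=z_{k-1}$. If $\beta_k=1$, the player picks any $z_k\in[z_{k-1},1/\lambda]$. The payoff is

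$$\chi(z_d)-\Lambda(z_d-z_d^*)+\Lambda'\sum_{k:\beta_k=1}e_{k,1}(z_k). \tag{7}$$

From $z_0=0$, the play $z_k=z_k^*$ stays in $[0,1]$ and earns at least $-U(\beta)-\sigma$.

We claim that every play from any $z_0\ge0$ earns at most $-U(\beta)+2\sigma$. Suppose first that some $z_k$ with $\beta_k=1$ is farther than $\zeta$ from $\Delta_k(\mathbb Z+\frac12)$. Then (7) is at most $\Lambda-\Lambda'\zeta^2=-\ell$, as required.

Otherwise, we show by induction that $z_k\ge z_k^*-\zeta$. Only the case $\beta_k=1$ needs an argument. The grid point nearest to $z_k$ is at least $z_{k-1}^*-2\zeta>z_{k-1}^*-\Delta_k/2$. Since $z^*_{k-1}\in\Delta_k\mathbb Z$, that point is at least $z_{k-1}^*+\Delta_k/2=z_k^*$, which completes the induction. The Lipschitz bound now shows that (7) is at most $\chi(z_d^*)+2\Lambda\zeta\le-U(\beta)+2\sigma$.

**Step 4: Completing the reduction.** Choose

$$\gamma=\frac{\sigma\Delta_d^2}{4(\ell+d\Lambda')}.$$

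Replace each $e_{k,c}$ by $4\Delta_k^{-2}(E_{j,c}-q)$, where $2^{-j}=\Delta_k$. Then $\phi_0$ is computed by a circuit of polynomial size with coefficients of polynomial length. By (6), no payoff rises by more than $\sigma$, and the payoff of the play $z_k=z_k^*$ falls by at most $\sigma$. Consequently:

- if the formula is true, then $\phi_0(0)\ge-2\sigma$;
- if it is false, then $\phi_0(z)\le-13\sigma$ for all $z\in[0,1/\lambda]$.

Realize this circuit at a node $v$ with scale $\theta$, and start the MDP there. Put $\delta=\theta\sigma$ and $V=\frac12-\delta$. The point $z=0$ corresponds to $R=\frac12$. For a true formula, $f_v(\frac12)\ge V$. For a false one,

$$f_v(\tfrac12-\delta)\le(\tfrac12+\delta)(1-13\delta)<V-\delta .$$

Theorem 2 now gives the hardness claim.

**Step 5: Membership for acyclic MDPs.** Every schedule has at most $N$ entries. If $C(V)\ge R$, unrolling (3) gives a schedule with deterministic decisions, $\mathbf I\ge R$ and $\mathbb E\mathbf G\ge V-\delta/4$.

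Round its cumulative durations to multiples of $2^{-B}$. Write each $w_k$ as a convex combination of at most $|\mathcal S||\mathcal X|$ vertices of $\mathcal W_{v_k}$, and round the cumulative weights in the same way. Entropy has modulus of continuity of order $x\log(1/x)$. A polynomial $B$ therefore changes $\mathbf I$ and $\mathbf G$ by at most $\delta/4$ on every path.

Search the tree of rounded decisions depth first. At each leaf, evaluate $\mathbf I$ and $\mathbf G$ as dyadic rationals to within $\delta/4$. Give the leaf its computed reward if its computed information is at least $R-\delta/2$, and $-\infty$ otherwise. Maximize over decisions and average over nodes. The depth, the decisions and the values all have polynomial size, so this uses polynomial space.

Accept if the result is at least $V-3\delta/4$. If $C(V)\ge R$, the rounded schedule ensures acceptance. Conversely, acceptance gives a schedule with $\mathbf I\ge R-\delta$ almost surely and $\mathbb E\mathbf G\ge V-\delta$. By Theorem 1, $C(V-\delta)\ge R-\delta$. ∎
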